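# Seeding for Competition: Influence Maximization for Uniform-Price Auctions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

NFT marketplaces give free tokens to influential users and then auction a limited edition to the users who hear of it. The existing model of this process lets every winner pay her own valuation. In a truthful uniform-price auction, however, the best *losing* bid sets the price, and revenue is neither monotone nor subadditive in the seed set. We show that revenue can still be approximated within a constant factor, up to an additive error, when the quantity is chosen together with the seeds. For every triggering model and independent valuations in $[0,1]$, our randomized algorithm earns at least $\mathrm{OPT}/1000-\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$. For a prescribed constant quantity $q$ on one-hop networks, again up to an additive error, we determine the approximation threshold exactly: it is $(1-1/e)^{q+1}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The freedom to create scarcity is therefore what makes an absolute constant possible. Allowing correlated cascades, or removing the additive error, makes the problem as hard as Densest $k$-Subgraph.

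## 1 INTRODUCTION

The launch of a non-fungible token (NFT) has two stages. Free tokens, called *airdrops*, start a word-of-mouth cascade, and the users it reaches then bid for a limited edition. Teng et al. [19] formulated the joint choice of the airdrops and the quantity for sale. In their model each winner pays her full valuation, and their approximation ratio depends on the instance.

Rational bidders pay less. An ascending auction for $q$ copies stops when only $q$ bidders remain, so the price is the $(q+1)$-st highest valuation. A campaign must therefore create competition, which raises three challenges.

1) *Complementary seeds.* Two seeds that each attract one collector may be worthless separately and valuable together. Submodularity, the basis of classical influence maximization [13], fails.

2) *Dependent bidders.* One cascade can deliver many bidders at once. The price depends on the upper tail of the turnout, which the expected spread does not determine.

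3) *Many price levels.* Unlikely contests between high bidders can earn as much as likely contests between low bidders.

We call the resulting problem *Competitive Airdrop Revenue Maximization (CARM)* and design an algorithm named *Hub–Crowd–Duel (HCD)*. Its analysis shows that a constant fraction of the optimum can always be collected in one of three ways. A *hub* is one seed whose cascade supplies all the competitors. A *crowd* is a large expected turnout at one price level. A *duel* is a contest between two separately reached bidders. Our contributions are as follows.

- **A constant factor on every network.** For triggering models and independent valuations in $[0,1]$, HCD earns $\mathrm{OPT}/1000-\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$ (Theorem 4.6). The reserve price, quantity limit and scarcity premium are arbitrary, and the valuations need no regularity assumption. To our knowledge, this is the first such guarantee for seeding a second-price or uniform-price auction.
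- **An exact threshold.** On one-hop networks with a prescribed constant quantity $q$, and with the same additive error, the best ratio is $(1-1/e)^{q+1}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorems 3.1 and 4.7). For a single NFT it is $(1-1/e)^2\approx0.3996$.
- **Limits.** Prescribing an arbitrary quantity rules out every ratio unless $\mathrm P=\mathrm{NP}$. Allowing correlated cascades, or removing the additive error, makes the problem as hard as Densest $k$-Subgraph (Theorem 3.1).

We study the auction revenue only. The breeding revenue of [19] is not part of our model.

## 2 RELATED WORK

**Influence maximization.** Kempe et al. [13] obtain a ratio of $1-1/e-\varepsilon$ for the expected spread in triggering models. Without submodularity the problem is often inapproximable [18], although some welfare objectives with complementary items remain tractable [3]. Hartline et al. [10] give a product to some users and sell it to the rest, and we borrow their random split of the users. Teng et al. [19] introduce the auction stage and the choice of quantity. In none of these works does a losing bid set the price.

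**Bidder selection.** Dughmi et al. [6] study when auction revenue is submodular in the set of bidders. Mehta et al. [14] select independent bidders to maximize the expected second-highest value. They give a constant factor under monotone hazard rates and rule one out in general under the Planted Clique Hypothesis. Bei et al. [4] study selection for auctions with an anonymous reserve. In these works the seller picks bidders directly, whereas ours arrive through a cascade. Diffusion auctions [7, 11] reward bidders for inviting their neighbours and involve no seed selection.

**Techniques.** We use the inequalities of Harris [9] and Reimer [17], color coding [1], and multi-objective continuous greedy [5]. Enumerating monotone profiles is familiar from ordered clustering [2]. Lemma 4.5 resembles the comparison of second-price auctions with posted prices in [12].

## 3 PROBLEM FORMULATION

We describe the two stages of a launch, define CARM, and then establish its hardness. Throughout, $c=1-1/e$.

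### 3.1 Terminology

**Definition 3.1 (Triggering model [13]).** Each of the $n$ users $v\in V$ independently draws a triggering set $T_v\subseteq V$. The edge $(u,v)$ is *live* if $u\in T_v$. For a seed set $S$, let $R(S)$ be the set of users reachable from $S$ along live edges. The independent cascade and linear threshold models are special cases. A network is *one-hop* if $V=I\,\dot\cup\,U$ and all possible edges go from $I$ to $U$.

**Definition 3.2 (Valuations).** Each user draws a preference $w_v\in[0,1]$ from her own finitely supported distribution, independently of everything else. If $q$ copies are offered, her valuation is $A(q)w_v$. The *scarcity premium* $A$ is positive and nonincreasing, normalized so that $A(1)=1$.

The known valuations of [19] are the case of point masses. A *scenario* is an outcome of all pairs $(T_v,w_v)$. Our algorithms need only sample scenarios.

### 3.2 Problem Definition

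**Airdrop stage.** The marketplace chooses a seed set $S$ and a quantity $q$. As in [19], the seeds already own the token and do not bid.

**Public stage.** The bidders are the users in $R(S)\setminus S$ whose valuation is at least the reserve price $p\in[0,1]$. The $q$ highest bidders, or all of them if there are fewer, win one copy each. Each winner pays the $(q+1)$-st highest bid, or $p$ if there is no such bid. Truthful bidding is a dominant strategy. Let $\mathrm{Rev}(S,q)$ be the expected total payment.

**Definition 3.3 (CARM).** Given a budget $b$ and a quantity limit $l\le n$, maximize $\mathrm{Rev}(S,q)$ subject to $|S|\le b$ and $1\le q\le l$. The optimum is $\mathrm{OPT}$. The optimum for a prescribed quantity $q$ is $\mathrm{OPT}_q$.

A project of several NFTs with separate budgets is solved one NFT at a time.

**Example 3.4.** Let $q=1$ and $p=0$. Influencers $u_1,u_2$ each have one follower, who is reached with certainty and has valuation 1. Seeding one influencer earns 0, and seeding both earns 1. Seeding a follower as well brings the revenue back to 0. ∎

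Densest $k$-Subgraph (DkS) asks for $k$ vertices inducing the most edges. It has no constant-factor approximation under the Small Set Expansion Hypothesis [16].

**Theorem 3.1.**

*(a) For fixed $q\ge1$ and $\eta>0$, it is NP-hard to approximate $\mathrm{OPT}_q$ within $c^{q+1}+\eta$ on one-hop networks, even with a sufficiently small constant additive error.*

*(b) If $q$ is part of the input, it is NP-hard to distinguish $\mathrm{OPT}_q=q$ from $\mathrm{OPT}_q=0$.*

*(c) If triggering sets may be correlated, earning $\mathrm{OPT}/C-\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$ gives an $O(C)$-approximation for DkS.*

*(d) So does earning $\mathrm{OPT}/C$ in polynomial time, even for one-hop independent cascades with known valuations.*

PROOF. We take $p=0$ and $A\equiv1$. In a one-hop network, seeding a user of $U$ can only remove a bidder, so we may assume $S\subseteq I$.

(a) For every $\sigma>0$, it is NP-hard to decide whether $b$ of the given sets cover all $M$ elements, or any $b$ of them cover at most $(c+\sigma)M$ [8]. Put $k=q+1$, and duplicate elements so that $M\ge k$. Join each set to its elements by edges that are always live. Each element has valuation 1 with probability $\sigma/M$, and 0 otherwise.

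Covering $r$ elements earns $q\Pr[\mathrm{Bin}(r,\sigma/M)\ge k]$. Let $z=q\binom Mk(\sigma/M)^k\ge(\sigma/k)^k$. A full cover earns at least $(1-\sigma)z$. In the other case a union bound gives at most $(c+\sigma)^kz$. Take $\sigma$ small.

(b) Use the same network with all valuations equal to 1 and $q=M-1$.

(c) Take a graph with $M\ge1$ edges and $b=k\ge2$, and let $e(S)$ count the edges inside $S$. Add two users $v,v'$ with valuation 1. Draw a uniform edge $\{u,u'\}$ and set $T_v=\{u\}$ and $T_{v'}=\{u'\}$. With $l=1$, the revenue is $e(S)/M$. Take $\varepsilon=1/(2CM)$.

(d) We use separated value scales, as in [14]. Number the edges $1,\dots,M$, and put $\lambda=1/(8M^2)$ and $l=1$. For edge $i$, give each endpoint a new follower, reached with probability $\lambda^i$ and having valuation $\lambda^{2M-2i}$.

The price is at most the sum, over pairs of reached followers, of the smaller valuation. A pair belonging to edges $i\le j$ contributes at most $\lambda^{2M+j-i}$ in expectation. For a lower bound, consider the disjoint events that exactly the two followers of one edge are reached. This gives
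$$\tfrac34e(S)\le\lambda^{-2M}\mathrm{Rev}(S,1)\le e(S)+\tfrac14 .$$
The better of $S$ and a single edge is thus an $O(C)$-approximation. □

## 4 APPROXIMATION ALGORITHM

### 4.1 Algorithm Overview

Suppose that more than $q$ bidders turn up at some price level. Either one seed reached about a third of them, or two disjoint groups of cascades each reached about a third. The first event is a coverage event, which greedy selection can optimize. By Reimer's inequality, the second has probability at most the *square* of the probability of reaching a third.

The square is decisive. Unless some single price level already offers good revenue at a smaller quantity, the squares are summable over all levels. This argument misses only the levels at which our candidates attract about one bidder. For those, we guess how the optimum's chance of finding a bidder decays with the price, and match it at all levels simultaneously.

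### 4.2 Algorithm Description

**Price levels.** Fix a constant $\eta>0$ and a small $\zeta>0$. Let $\mathcal L$ consist of 0 and the numbers $(1+\eta)^{-i}$, $i\ge 0$, down to the first one below $\zeta$. Thus $|\mathcal L|=O(\log(1/\zeta))$.

Fix a quantity $q$. If $A(q)w_v\ge p$, the *level* of $v$ is the largest element of $\mathcal L$ not exceeding $A(q)w_v-p$. Other users have no level. For $t\in[0,1]$, let $N_t(S,W)$ count the users of $R(S)\cap W$ with level at least $t$, and put $N_t(S)=N_t(S,V\setminus S)$. All integrals over $t$ below are on $[0,1]$. Define
$$\Phi(S)=p\,\mathbb E\min\{q,N_0(S)\}+q\int\Pr[N_t(S)>q]\,dt .$$
The integral is the expected $(q+1)$-st highest level, so
$$\Phi(S)\le\mathrm{Rev}(S,q)\le(1+\eta)\Phi(S)+q\zeta. \tag{1}$$
Reducing the quantity does not lower any valuation. Hence, for $1\le j\le q$ and every $t$,
$$\mathrm{Rev}(S,j)\ \ge\ j\int_0^1\Pr[N_s(S)>j]\,ds\ \ge\ jt\Pr[N_t(S)>j]. \tag{2}$$

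**Random split.** Each user independently joins $I$ with probability $1/2$, and $U_1$ or $U_2$ with probability $1/4$ each. Put $U=U_1\cup U_2$. Only users of $I$ will be seeded.

**Three objectives.** For $S\subseteq I$, define
$$\begin{aligned}
\mathrm{Hub}_h(S)&=\int\Pr[\exists u\in S:\ N_t(\{u\},U)\ge h]\,dt,\\
\mathrm{Crowd}_{m,t}(S)&=\mathbb E\min\{m,N_t(S,U)\},\\
a_{i,t}(S)&=\Pr[N_t(S,U_i)\ge1].
\end{aligned}$$
In each scenario, $N_t(\cdot,W)$ is a coverage function, and the hub event says that $S$ meets a fixed set. All three objectives are therefore monotone and submodular, and greedy selection approximates each within $c$ [15].

**Algorithm 1: HCD** (with $\eta=10^{-3}$)

1. Draw the split $(I,U_1,U_2)$.
2. For each $q\le l$, form the levels and collect the following candidates, each of size at most $b$.
   - *Hubs:* the greedy set for $\mathrm{Hub}_h$, for each $h\le n$.
   - *Crowds:* the greedy set for $\mathrm{Crowd}_{m,t}$, for each $m\le q$ and $t\in\mathcal L$.
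   - *Duels:* the sets listed by Lemma 4.1 for the functions $a_{1,t},a_{2,t}$.
3. Return the candidate $S$ and the quantity $j\le l$ that maximize $\mathrm{Rev}(S,j)$.

### 4.3 Theoretical Analysis

We first treat all expectations as exactly computable. Sampling is handled in the proof of Theorem 4.6. We use two classical inequalities.

- *Harris [9].* Nonnegative increasing functions $f_i$ of independent bits satisfy $\mathbb E\prod f_i\ge\prod\mathbb Ef_i$.
- *Reimer [17].* In a finite product space, say that $E$ and $F$ *occur disjointly* if the values of two disjoint sets of coordinates force $E$ and $F$, respectively. This has probability at most $\Pr[E]\Pr[F]$.

**Lemma 4.1 (Profile matching).** *Fix $K$ and $\eta$. For $i\le K$ and $t\in\mathcal L$, let $a_{i,t}:2^I\to[0,1]$ be monotone, submodular and nonincreasing in $t$. In time $\mathrm{poly}(n,1/\zeta)$ one can list random sets of size at most $b$ with the following property. For every $S^\circ\subseteq I$ with $|S^\circ|\le b$, some listed set $X$ satisfies*
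$$\mathbb E\prod_{i\in J}\theta_{i,t}(X)\ge c^{|J|}-\eta\qquad\text{for all }J\subseteq[K],\ t\in\mathcal L.$$
*Here $\theta_{i,t}(X)=\min\{1,a_{i,t}(X)/a_{i,t}(S^\circ)\}$ if $a_{i,t}(S^\circ)\ge\zeta$, and $\theta_{i,t}(X)=1$ otherwise.*

PROOF. Let $\sigma>0$ be small in terms of $K$ and $\eta$. If $b\le\sigma^{-3}$, list all sets of size at most $b$.

Otherwise, let $\hat a_{i,t}$ be $a_{i,t}(S^\circ)$ rounded down to a power of $1+\sigma$, or 0 if $a_{i,t}(S^\circ)<\zeta$. For each $i$, this is a monotone sequence of length $O(\log(1/\zeta))$ with $O(\log(1/\zeta))$ possible values. There are at most $2^{r+s}$ nonincreasing sequences of length $r$ over $s$ values. We can therefore try every profile $\hat a$ in polynomial time.

Consider the correct profile. Put $g_{i,t}=\min\{1,a_{i,t}/\hat a_{i,t}\}$, or $g_{i,t}=1$ if $\hat a_{i,t}=0$. These functions are monotone and submodular, with $g_{i,t}(S^\circ)=1$ and $\theta_{i,t}\ge g_{i,t}/(1+\sigma)$.

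We apply multi-objective continuous greedy [5] to their multilinear extensions $G_{i,t}$. At every point $x$, the vector $y=\mathbf 1_{S^\circ}$ satisfies
$$y\cdot\nabla G_{i,t}(x)\ge1-G_{i,t}(x)\quad\text{for all }i,t .$$
A linear program thus finds such a direction $y\in[0,1]^I$ with $\sum_uy_u\le b$. Follow these directions for unit time, with the usual discretization and sampling. With probability $1-\sigma$, this gives $x$ with $\sum_ux_u\le b$ and $G_{i,t}(x)\ge c-\sigma$ for all $i,t$.

Put each $u$ in $X$ independently with probability $(1-\sigma)x_u$. Concavity along nonnegative directions gives $\mathbb Eg_{i,t}(X)\ge(1-\sigma)(c-\sigma)$. By Harris's inequality,
$$\mathbb E\prod_{i\in J}\theta_{i,t}(X)\ge\Big(\frac{(1-\sigma)(c-\sigma)}{1+\sigma}\Big)^{|J|}.$$
By Chebyshev's inequality, $\Pr[|X|>b]\le1/(\sigma^2b)\le\sigma$. In that event we list $\emptyset$ instead. The product is at most 1, so the two failure events cost at most $2\sigma$. □

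The next lemma is where HCD uses independence.

**Lemma 4.2.** *(i) Let $\beta_t(S,m)$ be the probability that a single seed reaches at least $m$ of the users counted by $N_t(S)$. Then*
$$\Pr[N_t(S)\ge3m-2]\le\beta_t(S,m)+\Pr[N_t(S)\ge m]^2 .$$
*(ii) Fix the split and $S\subseteq I$, and let $E_i$ be the event $N_t(S,U_i)\ge1$. Then*
$$a_{1,t}(S)a_{2,t}(S)\le\Pr[E_1\cap E_2]\le a_{1,t}(S)a_{2,t}(S)+\Pr[\exists u\in S:N_t(\{u\},U)\ge2].$$

PROOF. Scenarios form a product space with one coordinate $(T_v,w_v)$ per user. In each scenario, breadth-first search from $S$ partitions $R(S)$ into trees of live edges, one rooted at each seed. The coordinates of a tree's vertices force those vertices to be reached and determine their levels.

(i) Suppose that $N_t(S)\ge3m-2$ and no seed reaches $m$ counted users. Collect trees until they first contain at least $m$ counted users. They then contain at most $2m-2$, so the remaining trees contain at least $m$. The event $N_t(S)\ge m$ thus occurs twice disjointly, and Reimer's inequality applies.

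(ii) If $E_1\cap E_2$ holds and no seed has $N_t(\{u\},U)\ge2$, then different trees force $E_1$ and $E_2$. Reimer's inequality gives the upper bound.

For the lower bound, reveal the preferences in $U_1$. Then explore backwards from the users of $U_1$ with level at least $t$, revealing the triggering set of each user found. Let $Z$ be the explored set. If $E_1$ fails, then $Z\cap S=\emptyset$, and no live path from $S$ meets $Z$. So $E_2$ requires a live path avoiding $Z$. For fixed $Z$, this is a subevent of $E_2$ that depends only on unrevealed variables. Hence $\Pr[\overline{E_1}\cap E_2]\le\Pr[\overline{E_1}]\Pr[E_2]$, which is the lower bound. □

From now on, $(S^*,q)$ is an optimal solution, levels refer to this $q$, and $S^\circ=S^*\cap I$. Put
$$\delta_t(m)=\Pr[N_t(S^*)\ge m].$$
Let $\mathrm{ALG}$ be the revenue of the best candidate pair, and let $\mu=\mathbb E\,\mathrm{ALG}$ over the algorithm's random choices.

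**Lemma 4.3.** *Fix a scenario and $t$. Over the random split:*

*(i) $\mathbb E\min\{m,N_t(S^\circ,U)\}\ge\frac14\min\{m,N_t(S^*)\}$.*

*(ii) If $u\in S^*$ reaches $m$ users counted by $N_t(S^*)$, then with probability at least $1/4$, $u\in S^\circ$ and $N_t(\{u\},U)\ge\lceil m/2\rceil$.*

*(iii) If $N_t(S^*)\ge m\ge2$, then $N_t(S^\circ,U_1)$ and $N_t(S^\circ,U_2)$ are both positive with probability at least $\pi_m$. Here $\pi_m=1/32$ for $m\le8$, and $\pi_m=1/4$ for $m\ge9$.*

PROOF. Assign to each counted user a seed that reaches her. Counted users lie outside $S^*$, so they are placed independently of all the seeds.

(i) Fix $\min\{m,N_t(S^*)\}$ counted users. Each lies in $U$ and has her seed in $I$ with probability $1/4$.

(ii) The seed lies in $I$ with probability $1/2$. By symmetry, at least half of the $m$ users lie in $U$ with probability at least $1/2$.

(iii) For two counted users, their seeds lie in $I$ with probability at least $1/4$. The users land one in $U_1$ and one in $U_2$ with probability $1/8$. Among nine counted users, by symmetry, at least five have their seed in $I$ with probability $1/2$. Five users meet both $U_1$ and $U_2$ with probability $1-2(3/4)^5+2^{-5}>1/2$. □

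**Lemma 4.4 (Duels).** *For $m\ge2$, we have $\int\delta_t(m)\,dt\le(4.1\mu+\zeta)/\pi_m$.*

PROOF. Fix the split and put $D=\int a_{1,t}(S^\circ)a_{2,t}(S^\circ)\,dt$. By (2), the greedy set for $\mathrm{Hub}_2$ earns at least $c\,\mathrm{Hub}_2(S^\circ)$ at quantity 1.

Let $X$ be the set that Lemma 4.1 provides for $S^\circ$. By (2) and the lower bound in Lemma 4.2(ii),
$$\mathbb E\,\mathrm{Rev}(X,1)\ge\mathbb E\int a_{1,t}(X)a_{2,t}(X)\,dt\ge(c^2-\eta)(D-\zeta).$$
The term $\zeta$ accounts for the values of $t$ at which some $a_{i,t}(S^\circ)<\zeta$.

Now average over the split. Lemma 4.3(iii) and the upper bound in Lemma 4.2(ii) give
$$\pi_m\int\delta_t(m)\,dt\le\mathbb E[\mathrm{Hub}_2(S^\circ)+D]\le\Big(\frac1c+\frac1{c^2-\eta}\Big)\mu+\zeta\le4.1\mu+\zeta.\qquad\square$$

**Lemma 4.5 (Crowds).** *For $9\le m\le q$, we have $m\int\delta_t(m)^2\,dt\le300\mu+52\zeta$.*

PROOF. Write $\delta_t=\delta_t(m)$ and fix $t>0$. Let $S$ be the greedy set for $\mathrm{Crowd}_{m,t}$. It is a candidate, because $N_t$ is unchanged when $t$ is rounded up to $\mathcal L$. By Lemma 4.3(i), averaging over both the split and the scenario,
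$$\mathbb E\min\{m,N_t(S)\}\ge\frac c4\,m\delta_t. \tag{3}$$

Now fix the algorithm's choices and put $y=\mathrm{ALG}/(mt)$. The algorithm tries $S$ with every quantity. So (2) gives $\Pr[N_t(S)>j]\le my/j$ for $1\le j<m$. Summing these tails,
$$\mathbb E\min\{m,N_t(S)\}\le1+\int_0^m\min\{1,my/s\}\,ds\le1+2my^{3/4}.$$
For $y\ge1$, the last integral equals $m$. For $y<1$, it equals $my(1+\ln(1/y))$, and $y^{1/4}(1+\ln(1/y))\le4e^{-3/4}<2$.

Average this bound using Jensen's inequality, and compare it with (3). Since $4/c<6.4$ and $8/c<30^{3/4}$,
$$\delta_t\le\frac{6.4}m+\Big(\frac{t_0}t\Big)^{3/4},\qquad\text{where } t_0=\frac{30\mu}m. \tag{4}$$
For $\delta,r\ge0$ we have $\delta^2\le2r\delta+\max\{0,\delta-r\}^2$. Taking $r=6.4/m$ yields
$$\delta_t^2\le\frac{12.8}m\,\delta_t+\min\{1,(t_0/t)^{3/2}\}.$$
The last term integrates to at most $3t_0$. By Lemma 4.4 with $\pi_m=1/4$,
$$m\int\delta_t^2\,dt\le51.2(4.1\mu+\zeta)+90\mu\le300\mu+52\zeta.\qquad\square$$

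**Theorem 4.6.** *For every triggering model, independent valuations as in Definition 3.2, and $\varepsilon\in(0,1)$, HCD runs in time $\mathrm{poly}(n,1/\varepsilon)$. It returns a feasible solution with expected revenue at least $\mathrm{OPT}/1000-\varepsilon$. If $l=1$, the constant 1000 can be replaced by 140.*

PROOF. We bound the two terms of $\Phi(S^*)$. For the first, offer $q$ copies with the greedy set for $\mathrm{Crowd}_{q,0}$. By (1) and Lemma 4.3(i),
$$p\,\mathbb E\min\{q,N_0(S^*)\}\le(4/c)\mu\le6.4\mu .$$
Let $P=q\int\delta_t(q+1)\,dt$ be the second term.

*Case $q\le23$.* Lemma 4.4 gives $P\le(q/\pi_{q+1})(4.1\mu+\zeta)$. The factor $q/\pi_{q+1}$ is at most 224 for $q\le7$, and at most 92 for $8\le q\le23$. Hence $P\le919\mu+O(\zeta)$. For $q=1$ we get $P\le132\mu+O(\zeta)$.

*Case $q\ge24$.* Put $m=\lceil(q+1)/3\rceil$. Then $9\le m\le q$ and $3m-2\le q+1\le3m$. By Lemma 4.2(i),
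$$P\le3m\int\beta_t(S^*,m)\,dt+3m\int\delta_t(m)^2\,dt .$$
Put $h=\lceil m/2\rceil$, and offer $h-1\ge7m/18$ copies with the greedy set for $\mathrm{Hub}_h$. By (2) and Lemma 4.3(ii),
$$\mu\ge\frac{7m}{18}\cdot\frac c4\int\beta_t(S^*,m)\,dt .$$
The first summand is therefore at most $49\mu$. By Lemma 4.5, the second is at most $900\mu+O(\zeta)$.

In both cases $\Phi(S^*)\le956\mu+O(\zeta)$, so (1) gives $\mathrm{OPT}\le1000\mu+O(n\zeta)$. For $l=1$ it gives $\mathrm{OPT}\le140\mu+O(\zeta)$. Choose $\zeta$ to be a small constant times $\varepsilon/n$.

*Sampling.* Each function that HCD uses is the expectation of a quantity in $[0,n]$ computed from one scenario. After drawing the split, replace the expectations by averages over $\mathrm{poly}(n,1/\zeta)$ scenarios. By Hoeffding's inequality and a union bound over all seed sets, all averages are accurate to $\zeta^2$ with probability $1-\zeta$.

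Submodularity, and monotonicity in $S$ and $t$, hold in each scenario and so are preserved. Each greedy guarantee, and the final selection, loses at most $2\zeta^2$. We run Lemma 4.1 with cutoff $\zeta/2$ and error $\eta/2$, and each relevant ratio $\theta_{i,t}$ changes by $O(\zeta)$. These errors fit within the $O(n\zeta)$ term and the slack in the constant 6.4 of (4). There are polynomially many candidates, so the running time is polynomial. □

On one-hop networks, profile matching alone attains the bound of Theorem 3.1(a).

**Theorem 4.7.** *Fix $q\ge1$ and $\eta'>0$. On one-hop networks, a randomized algorithm running in time $\mathrm{poly}(n,1/\varepsilon)$ finds $S$ with $|S|\le b$ and*
$$\mathbb E\,\mathrm{Rev}(S,q)\ge\big((1-1/e)^{q+1}-\eta'\big)\mathrm{OPT}_q-\varepsilon .$$
*The constant $(1-1/e)^{q+1}$ cannot be increased unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

PROOF. Here $I$ and $U$ are the two sides of the network, and some optimal set $S^\circ$ lies in $I$. Let $\eta$ be small. Color $U$ uniformly at random with $K=\lceil(q+1)^2/\eta\rceil$ colors, giving classes $U_1,\dots,U_K$. Apply Lemma 4.1 to $a_{i,t}(S)=\Pr[N_t(S,U_i)\ge1]$, and return the best listed set.

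Fix $t$ and $1\le j\le q+1$. Let $H_j(a)$ be the probability of at least $j$ successes in independent trials with probabilities $a_1,\dots,a_K$. Write $a(S)=(a_{i,t}(S))_i$.

For $S\subseteq I$, whether $v\in U$ is counted depends only on $(T_v,w_v)$. So $H_j(a(S))$ is the probability that the counted users show at least $j$ colors. This is at most $\Pr[N_t(S)\ge j]$. Any $j$ users receive distinct colors with probability at least $1-\eta$. Averaging over the coloring,
$$\mathbb E\,H_j(a(S^\circ))\ge(1-\eta)\Pr[N_t(S^\circ)\ge j]. \tag{5}$$

Fix the coloring. Obtain $\tilde a$ from $a(S^\circ)$ by replacing the entries below $\zeta$ with 0. Then $H_j(\tilde a)\ge H_j(a(S^\circ))-K\zeta$. The set $X$ of Lemma 4.1 satisfies $a_{i,t}(X)\ge\theta_{i,t}(X)\tilde a_i$.

Run trials with probabilities $\tilde a_i$, and keep each success $i$ independently with probability $\theta_{i,t}(X)$. For $|J|=j$, let $\nu(J)$ be the probability that $J$ is the set of the first $j$ successes before this thinning. Then $\sum_J\nu(J)=H_j(\tilde a)$. At least $j$ successes remain if all of $J$ is kept, so
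$$\mathbb E\,H_j(a(X))\ge\sum_J\nu(J)\,\mathbb E\prod_{i\in J}\theta_{i,t}(X)\ge(c^{q+1}-\eta)H_j(\tilde a).$$
Together with (5), this gives, over all the randomness,
$$\Pr[N_t(X)\ge j]\ge(1-\eta)(c^{q+1}-\eta)\Pr[N_t(S^\circ)\ge j]-K\zeta .$$

The function $\Phi$ is a nonnegative combination of such probabilities, with total weight at most $2q$. The guarantee follows from (1) for small $\eta$ and $\zeta$, with sampling handled as before. Optimality is Theorem 3.1(a). □

## 5 CONCLUSION

When losing bids set the price, seeds become complements. For triggering models with independent valuations, the revenue can still be approximated within an absolute constant, up to an additive error, provided that the marketplace may reduce the quantity. With a prescribed constant quantity $q$, the corresponding threshold on one-hop networks is exactly $(1-1/e)^{q+1}$.

These results are theoretical: profile enumeration takes polynomial time of high degree, and we report no experiments. We have not determined the best constant on general networks. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it lies between $1/1000$ and $(1-1/e)^2$.

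## REFERENCES

[1] N. Alon, R. Yuster, and U. Zwick. 1995. Color-coding. *JACM*.

[2] A. Aouad and D. Segev. 2019. The ordered k-median problem: Surrogate models and approximation algorithms. *Mathematical Programming*.

[3] P. Banerjee, W. Chen, and L. V. S. Lakshmanan. 2019. Maximizing welfare in social networks under a utility driven influence diffusion model. In *ACM SIGMOD*.

[4] X. Bei, N. Gravin, P. Lu, and Z. G. Tang. 2023. Bidder subset selection problem in auction design. In *SODA*.

[5] C. Chekuri, J. Vondrák, and R. Zenklusen. 2010. Dependent randomized rounding via exchange properties of combinatorial structures. In *IEEE FOCS*.

[6] S. Dughmi, T. Roughgarden, and M. Sundararajan. 2012. Revenue submodularity. *Theory of Computing*.

[7] Y. Fang, M. Zhang, J. Liu, B. Khoussainov, and M. Xiao. 2023. Multi-unit auction over a social network. *arXiv:2302.08924*.

[8] U. Feige. 1998. A threshold of ln n for approximating set cover. *JACM*.

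[9] T. E. Harris. 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philosophical Society*.

[10] J. Hartline, V. Mirrokni, and M. Sundararajan. 2008. Optimal marketing strategies over social networks. In *WWW*.

[11] Y. Huang, D. Hao, Z. Fan, Y. Guo, and B. Li. 2025. Approximate revenue maximization for diffusion auctions. *arXiv:2507.14470*.

[12] Y. Jin, P. Lu, Z. G. Tang, and T. Xiao. 2019. Tight revenue gaps among simple mechanisms. In *SODA*.

[13] D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the spread of influence through a social network. In *ACM SIGKDD*.

[14] A. Mehta, U. Nadav, A. Psomas, and A. Rubinstein. 2020. Hitting the high notes: Subset selection for maximizing expected order statistics. In *NeurIPS*.

[15] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. 1978. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*.

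[16] P. Raghavendra and D. Steurer. 2010. Graph expansion and the unique games conjecture. In *ACM STOC*.

[17] D. Reimer. 2000. Proof of the van den Berg–Kesten conjecture. *Combinatorics, Probability and Computing*.

[18] G. Schoenebeck and B. Tao. 2017. Beyond worst-case (in)approximability of nonsubmodular influence maximization. *arXiv:1710.02827*.

[19] Y.-W. Teng, D.-N. Yang, Y. Shi, G.-S. Lee, W.-C. Lee, P. S. Yu, and M.-S. Chen. 2024. Harnessing rarity, scarcity, and breeding for NFT influence maximization on social networks. Manuscript.
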